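# INDEPENDENCE AND ONE-TO-ONENESS IN WIDE RANDOM NETS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A layered net with random connections is built without knowledge of the patterns it will receive. Horibe [11] proposed in 1968 that such a net nevertheless performs a definite statistical task: it removes the dependence among the components of a pattern and keeps its information. If so, the output law of each category is a product of firing frequencies, and the Bayes decision can be learned by counting. For a net of AND-neurons and OR-neurons he argued that a *fixed* number of outputs become independent as the depth grows, and that the *whole* last layer determines the input. These statements concern different sets of outputs. They leave open whether one set can have both properties, and which kinds of neuron can produce them.

Codes with independent components were later sought under the names of minimum entropy codes and factorial codes [4]. For optimal compression codes, Han [9] showed that the output is nearly uniform in divergence per symbol. Hayashi [10] showed that this fails in total variation: for a non-uniform memoryless source, the decoding error and the distance from uniformity have a sum of at least $1-o(1)$. Specially designed maps extract nearly all the entropy of a source. Examples are universal hash functions [12], sparse parity checks [5] and polar transforms [1].

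Closest to our problem is the work of Niles-Weed and Zadik [16]. Under overlap conditions on a uniform prior, they locate a sharp recovery threshold for independent noiseless measurements, and they apply this to group testing and the sparse perceptron. The literature on deep random Boolean nets has mainly studied the distance between two patterns [7], or the function computed by a single neuron [6], [8], [15], [18], [19].

The object of the present paper is to answer Horibe's question for wide random nets whose neurons follow an arbitrary law on Boolean functions of bounded fan-in. As in [11], the patterns are normalized to a stimulating area $\rho$ which the neurons preserve in the mean. Let $\lambda$ be the mean number of input lines whose reversal changes the output of a neuron.

First we measure dependence and loss by entropy per input point. Suppose that $\lambda\ge1$ and that some neuron depends on at least two inputs. Then a net of bounded depth and linear size makes both quantities as small as we please, for every source with the equipartition property, provided that the number of outputs is matched to the entropy. For every other neuron law this fails at every fixed depth. Thus the boundary $\lambda=1$ between ordered and chaotic nets [7] decides whether a random net produces a factorial code, and the boundary itself, where Horibe's net lies, belongs to the good side.

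Next we measure dependence by total variation and loss by error probability. We assume an exponentially small collision probability of the source, an exact stimulating area, a suitable depth and polynomially wide layers, and we exclude one balanced case. For the neuron laws on the good side, we find that the two quantities add up to $1+o(1)$ for every number of outputs, and we compute the mean of each. For AND-neurons and OR-neurons on $n$ input points this holds at every subexponential depth $L\gg n$, and it fails for some source when $L=O(n)$.

The main difficulty is the case $\lambda=1$. A deep neuron is then nearly constant and carries entropy of order only $1/L$, so the net is far from being a universal hash function. Sections 6 and 8 supply the estimates on nearly constant neurons which overcome this.

## 2. General concept and motivation.

Let $P$ be a distribution on a set $F\subset\{0,1\}^n$ of patterns, and put $i(f)=-\log P(f)$. Logarithms are natural. We write $H$ for entropy, and $H(p)$ for the entropy of a bit with mean $p$.

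For a map $\varphi=(x_1,\dots,x_s):F\to\{0,1\}^s$, let $Q$ be the law of $\varphi(f)$, let $Q_l$ be the law of $x_l(f)$, and put $Q^\times=Q_1\otimes\cdots\otimes Q_s$. Horibe's requirements are that

(a) $Q$ be close to $Q^\times$;

(b) $\varphi(f)$ nearly determine $f$.

In the weak form they are measured by the *redundancy* and the *equivocation*,
$$\mathrm{Red}=\sum_l H(Q_l)-H(Q),\qquad \mathrm{Eqv}=H(P)-H(Q).$$
In the strong form they are measured by
$$\mathrm{Dep}=\|Q-Q^\times\|,\qquad \mathrm{Err}=1-\sum_{y\in\varphi(F)}\ \max_{\varphi(f)=y}P(f).$$
Here $\|\cdot\|$ is the total variation distance, with values in $[0,1]$, and Err is the least probability of error in recovering $f$. All four quantities are non-negative. Deleting outputs cannot increase Dep and cannot decrease Err.

A sequence of sources, one for each $n$, is *information stable* if
$$\sum_f P(f)\,|i(f)-H(P)|=o(n).$$
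Uniform distributions on arbitrary sets have this property. So do the blocks of a stationary ergodic process, by McMillan's theorem.

## 3. The random net and the pattern space.

A *neuron law* is the law of a random function $g:\{0,1\}^k\to\{0,1\}$. The functions of positive probability are called its *gates*. We fix $\rho\in(0,1)$ and assume that $\mathbf E\,g(\xi_1,\dots,\xi_k)=\rho$ when the $\xi_j$ are independent bits of mean $\rho$, independent of $g$.

A place $j$ is *pivotal* for $g$ at a word $\xi$ if reversing $\xi_j$ changes $g(\xi)$. This does not depend on $\xi_j$ itself. Let $\lambda$ be the expected number of pivotal places. We call the law *sensitive* if $\lambda\ge1$ and some gate depends on at least two inputs. The *AND/OR law* gives probability $1/2$ to each of $\xi_1\wedge\xi_2$ and $\xi_1\vee\xi_2$. It preserves every $\rho$, and it is sensitive with $\lambda=1$.

Layer $0$ of the net consists of $n$ input points. Each hidden layer $1,\dots,L-1$ has at least $N$ neurons, and we call $N$ the *width*. Layer $L$ consists of $s$ output neurons. Every neuron independently draws a gate from the neuron law, and draws its $k$ inputs uniformly, with repetition, from the preceding layer. (In [11] exactly half of each layer is of each type; here the types are drawn independently.) This defines $\varphi$. The source $P$ does not depend on the net, and $\mathbf E$ and Prob refer to the randomness of the net.

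Following [11, §4], fix $0<\tau<\min(\rho,1-\rho)$. Let $F$ consist of the words with exactly $\lfloor\rho n\rfloor$ ones in which the first $\lfloor\tau n\rfloor$ places are $1$ and the next $\lfloor\tau n\rfloor$ are $0$. Any binary source can be brought to this form by padding, which multiplies its length by a constant and leaves $i(f)$ unchanged. We always take $n$ large.

For $f,f'\in F$ let $d$ be the fraction of places where $f$ is $1$ and $f'$ is $0$, and put
$$\theta(f,f')=1-\frac{d}{\rho(1-\rho)}.$$
Then $\theta\ge-1+3\tau$, and $\theta\le1-1/n$ if $f\ne f'$. Given $\theta_0\in(0,1)$ with $\theta_0\ge1-3\tau$, we call a pair *near* if $\theta>\theta_0$, and *far* otherwise. Far pairs have $|\theta|\le\theta_0$. The number of patterns near a given one is at most
$$V=\exp\{nH((1-\theta_0)/2)\},$$
and $(\log V)/n$ is as small as we please when $\theta_0$ is close to $1$.

Two sources will serve for the negative results. Fix a small $\beta>0$ with $2\beta<\rho(1-\rho)$, put $m=\lfloor\beta n\rfloor$, and select $2m$ disjoint pairs of places. Under $P^0$ each of the first $m$ pairs reads $01$ or $10$ according to an independent fair bit, and the other $m$ pairs all read $01$. The source $P^1$ is the same except that the latter pairs all read $10$. The remaining places are fixed, in the same way for both sources, so that the patterns lie in $F$.

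The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line.

## 4. Changes of the correlation.

An *ideal neuron* of depth $r$ is a complete $k$-ary tree of height $r$ with independent gates. Feed its leaves with independent pairs of bits, each pair having means $\rho$ and correlation $\theta$. Let $(x,x')$ be the resulting pair of outputs, and put
$$p=\mathrm{Prob}(x=1\mid\text{gates}),\qquad v=p(1-p),\qquad c(\theta)=\mathrm{Cov}(x,x'\mid\text{gates}).$$
We call $p$ the *label* of the neuron and write $p(1)=p$, $p(0)=1-p$. A subscript indicates the depth.

The label equals $\bar g$ applied to the labels of the children, where $\bar g$ is the multilinear extension of the top gate. This recursion is the higher-level map of [13]; see also [2], and [18] for the AND/OR law. When the tree is extended downwards, $p_r$ is a martingale with mean $\rho$. Put
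$$t=-\log p(x),\qquad h_r=\mathbf E\,t=\mathbf E H(p_r),\qquad \omega_r^2=\mathrm{Var}\,t .$$
Thus $h_r$ is the mean entropy of one ideal neuron.

In the $\rho$-biased Fourier expansion [17, Ch. 8], $c(\theta)$ is a polynomial with non-negative coefficients and no constant term, and $c(1)=v$. Hence $|c(\theta)|\le c(\theta_0)\le v$ for $|\theta|\le\theta_0$. One layer changes the correlation $\theta$ into
$$G(\theta)=\frac{\mathbf E\sum_S\hat g(S)^2\theta^{|S|}-\rho^2}{\rho(1-\rho)} .$$
This polynomial has non-negative coefficients, $G(1)=1$ and $G'(1)=\lambda$. Its degree is at least two exactly when some gate depends on at least two inputs. If $G_r$ is its $r$-th iterate, then
$$\mathbf E\,xx'=\mathbf Ep_r^2+\mathbf Ec_r(\theta)=\rho^2+\rho(1-\rho)G_r(\theta).$$
Therefore
$$\begin{gathered}\mathbf Ev_r=\rho(1-\rho)\,(1-G_r(0)),\qquad \mathbf Ec_r(\theta)=\rho(1-\rho)\,(G_r(\theta)-G_r(0)),\\ \mathrm{Prob}(x\ne x')=2\rho(1-\rho)\,(1-G_r(\theta)).\end{gathered}\tag{1}$$

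The following estimates are classical in the theory of branching processes [3].

**LEMMA 1.** *Let $0\le\theta'<\theta<1$ and $r\ge1$.*

(i) *If $\lambda>1$, then $1-G_r(0)\ge\kappa$ and $G_r(\theta)-G_r(0)\le C_\theta e^{-\kappa r}$. Also $1-G_r(1-1/n)\ge\kappa$ for $r\ge C\log n$.*

(ii) *If the law is sensitive and $\lambda=1$, then $1-G_r(0)\asymp1/r$, and $G_r(\theta)-G_r(\theta')\asymp r^{-2}$ with constants depending on $\theta,\theta'$. Also $1-G_r(1-1/n)\ge\kappa/r$ for $r\ge n$.*

(iii) *If the law is not sensitive, then $1-G_r(0)\ge\kappa\lambda^r$.*

*Proof.* In case (i), the fixed point $1$ is repelling. The interval $[0,1)$ is attracted to the other fixed point, at which $G'<1$. The assertions follow from this and the monotonicity of $G$.

In case (ii), put $u_r=1-G_r(\theta)$ and $a=G''(1)/2>0$. Then $u_r\to0$ and $1/u_{r+1}=1/u_r+a+O(u_r)$. This gives $1/u_r\le1/u_0+Cr$ and $1/u_r=ar+O(\log r)$. The difference of two such orbits is multiplied at step $r$ by a positive factor $1-2/r+O(r^{-2}\log r)$.

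In case (iii), either $G$ is linear, or $0<\lambda<1$ and $\lambda u_r(1-Cu_r)\le u_{r+1}\le\lambda u_r$ with all $u_r>0$. ∎

## 5. The effect of finite width.

Give labels to the neurons of the actual net by the same recursion, starting from $\rho$ at the input points. For a pair $f,f'$, each neuron then carries a triple $(p,x(f),x(f'))\in[0,1]\times\{0,1\}^2$. Given the preceding layers, the triples in layer $r$ are independent with a common law $\nu_r$. Let $\hat\nu_r$ be their empirical law, and let $\mu_r$ be the law of the ideal triple with $\theta=\theta(f,f')$. Let $W$ be the Kantorovich distance for the $\ell^1$ metric.

**LEMMA 2.** *Fix $f,f'$ and $u>0$. Outside an event of probability at most $2Le^{-2Nu^2}$, determined by the hidden layers, all of $W(\hat\nu_r,\mu_r)$ for $r<L$ and $W(\nu_L,\mu_L)$ are at most*
$$w=k^L(13Lu+2/n).$$
*If $\rho n$ is an integer, the term $2/n$ may be omitted. If moreover $\lambda=1$ and $52k^2L^2u\le1$, one may take $w=26Lu$.*

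*Proof.* The absolute value of $\partial_j\bar g$ is at most the multilinear extension of the indicator that $j$ is pivotal. Let $(a_j,b_j)$ be independent, identically distributed pairs in $[0,1]^2$ whose two means lie within $\Delta$ of $\rho$. Changing one argument at a time gives
$$\mathbf E|\bar g(a)-\bar g(b)|\le\min(k,\ \lambda+k^2\Delta)\;\mathbf E|a_1-b_1|.\tag{2}$$
Put $W_r=W(\hat\nu_r,\mu_r)$ and apply (2) to each coordinate of an optimal coupling. We get
$$W(\nu_{r+1},\mu_{r+1})\le\min(k,\lambda+k^2W_r)\,W_r .$$

The space of triples is a 1-Lipschitz image of the union of the intervals $[4j,4j+1]$, $0\le j\le3$. The Dvoretzky–Kiefer–Wolfowitz inequality [14] says that the empirical distribution function of $N$ independent samples is uniformly within $u$ of the true one, except with probability $2e^{-2Nu^2}$. So $W(\hat\nu_r,\nu_r)\le13u$ in every hidden layer, outside the stated event.

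Finally $W_0\le2/n$, and $W_0=0$ if $\rho n$ is an integer. Induction gives the first two assertions. For the last, the induction hypothesis is $W_r\le26ru$. ∎

We call the hidden layers *regular* if Lemma 2 holds for all pairs at once with $u=\sqrt{n/N}$. This fails with probability at most $2L(4e^{-2})^n$. Given the hidden layers, the output neurons are independent and identically distributed.

## 6. Nearly constant neurons.

When $\lambda=1$ the labels of a sensitive law tend to $0$ or $1$. We must show that their entropy is nevertheless carried by labels which stay away from $0$ and $1$.

Two successive levels of the ideal tree form a neuron law with $k^2$ inputs, which we call the *doubled law*. Say that a law *admits* $(\sigma,\sigma')$ if some gate has, at some word, two pivotal places holding the values $\sigma$ and $\sigma'$.

**LEMMA 3.** *If the law is sensitive and $\lambda=1$, the doubled law admits $(0,0)$ and $(1,1)$.*

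*Proof.* A gate of degree at least two has a two-dimensional face on which it depends on both variables. Some vertex of that face has two pivotal places. So the law admits some pair $(\sigma,\sigma')$. Since $0<\rho<1$, any input of an upper gate can be given either value by a suitable lower gate and word. Placing our gate below a pivotal input shows that the doubled law admits every pair which the original law admits.

Suppose that some gate has a decreasing edge. Placing it below both pivotal inputs gives $(1-\sigma,1-\sigma')$, which settles the case $\sigma=\sigma'$. If $\sigma\ne\sigma'$, the gate admitting this pair has both an increasing and a decreasing edge. Using these edges below the two pivotal inputs gives every pair.

Suppose now that all gates are non-decreasing, and identify words with sets. If a gate has two minimal true sets, choose distinct minimal true sets $S,S'$ with $|S\cup S'|$ least. Take $j\in S\setminus S'$ and $j'\in S'\setminus S$. By minimality the gate is false on $(S\cup S')\setminus\{j,j'\}$, and both $j$ and $j'$ are pivotal there.

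So if $(0,0)$ were not admitted, every gate would be a conjunction or a constant. The function $\mathbf E\,\bar g(z,\dots,z)$ would be strictly convex on $[0,1]$, with value $\rho$ and slope $\lambda=1$ at $z=\rho$. It would exceed $1$ at $z=1$, which is impossible. Exchanging $0$ and $1$ gives $(1,1)$. ∎

**LEMMA 4.** *For a sensitive law, $h_r\asymp\mathbf Ev_r\asymp\mathbf E\sqrt{v_r}$. These quantities are of order $1$ if $\lambda>1$, and of order $1/r$ if $\lambda=1$. Moreover, for all $\eta>0$,*
$$\mathbf E[H(p_r);\,v_r<\eta]\le C\eta^{1/4}h_r.\tag{3}$$

*Proof.* We have $2v\le H(p)\le Cv^{3/4}$. By (1) and Lemma 1, it therefore suffices to prove $\mathbf E\sqrt{v_r}\le C/r$ when $\lambda=1$.

Put $e=\min(p,1-p)$, let $z\in\{0,1\}$ be nearest to $p$, and put $M_r=\mathbf E\sqrt{e}$ at depth $r$. The sequence $M_r$ is non-increasing, because $p_r$ is a martingale and $\sqrt e$ is concave in $p$. So we may pass to the doubled law, and assume that $(0,0)$ and $(1,1)$ are admitted. By Lemma 1,
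$$|\mathrm{Prob}(z=1)-\rho|\le\mathbf Ee\le C/r.$$

Let the children of the root have values $(e_j,z_j)$, and let $\Pi$ be the set of pivotal places of the top gate at $(z_1,\dots,z_k)$. The output can differ from $g(z_1,\dots,z_k)$ only if a pivotal input deviates or two inputs deviate. Thus at the root
$$\sqrt e\le\Big(\sum_{j\in\Pi}e_j\Big)^{1/2}+\sum_{j<j'}\sqrt{e_je_{j'}} .$$
The last sum has mean at most $k^2M_r^2$. The first term is at most $\sum_{j\in\Pi}\sqrt{e_j}$. This has mean at most $(1+C/r)M_r$, since the event $j\in\Pi$ is independent of the $j$-th child.

If two places $j,j'\in\Pi$ have $e_j,e_{j'}<\eta$, the bound on the first term can be lowered by
$$\tfrac12\min(\sqrt{e_j},\sqrt{e_{j'}})\ge\tfrac12\eta^{-1/2}\sqrt{e_je_{j'}} .$$
Use this on the event that the top gate and the word $(z_j)$ are those admitting $(\sigma,\sigma)$. For large $r$ and either $\sigma$ we obtain
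$$M_{r+1}\le(1+C/r)M_r+k^2M_r^2-\kappa\,\eta^{-1/2}\big(\mathbf E[\sqrt e;\ z=\sigma,\ e<\eta]\big)^2,$$
with $\kappa$ independent of $\eta$.

Fix $\eta$ so that $\kappa\eta^{-1/2}\ge16(k^2+1)$. We have $\mathbf E[\sqrt e;\,e\ge\eta]\le C/(r\sqrt\eta)$. So if $rM_r$ exceeds a suitable constant $C'$, the last expectation is at least $M_r/4$ for one value of $\sigma$, and
$$M_{r+1}\le(1+C/r)M_r-M_r^2\le(1-1/r)M_r .$$
In this case $(r+1)M_{r+1}\le rM_r$. Otherwise $(r+1)M_{r+1}\le2C'$ by monotonicity. Hence $rM_r$ is bounded. ∎

## 7. Redundancy and equivocation.

**LEMMA 5.** *Let the law be sensitive and let $\varepsilon>0$. For every sufficiently large $L$ there are $C_0,n_0$ such that, if $n\ge n_0$, $N\ge C_0n$ and $sh_L\le n$, every source on $F$ satisfies*
$$\mathbf E[\mathrm{Red}+\mathrm{Eqv}]\le\sum_fP(f)\,|i(f)-sh_L|+\varepsilon n .$$

*Proof.* Write $h=h_L$. Choose $\theta_0$ with $V\le e^{\varepsilon n}$. By (3), choose $\eta$ with $\mathbf E[H(p);v<\eta]\le\varepsilon h$ at every depth. By Lemmas 1 and 4, $\mathbf Ec_L(\theta_0)\le\varepsilon\eta h$ for all large $L$. Fix such an $L$.

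Since $\mathrm{Red}+\mathrm{Eqv}=O(n)$, irregular hidden layers contribute $o(1)$ to the mean. We condition on regular ones. The triples range over a finite set which depends only on $L$. So, when $C_0$ and $n_0$ are large, any fixed function of an output triple has nearly its ideal expectation.

Entropy is at most cross-entropy. Hence $\mathbf EH(Q_l)\le-\sum_fP(f)\,\mathbf E\log\tilde p(x_l(f))$, where $\tilde p=\zeta+(1-2\zeta)p$ and $p$ is the label of the $l$-th output. Taking $\zeta>0$ small gives
$$\mathbf E\sum_lH(Q_l)\le(1+\varepsilon)sh.\tag{4}$$

Call an output *kept* if its label has $v\ge\eta$. Let $R(f)$ be the product of $p(x(f))$ over the kept outputs, and put $J(f)=-\log R(f)$. Let $I(f,f')$ be the indicator that all kept outputs agree on $f$ and $f'$. For an ideal neuron with $v>0$,
$$\mathbf E\Big[\frac{\mathbf 1\{x=x'\}}{p(x)}\ \Big|\ \text{gates}\Big]=\sum_{\sigma=0,1}\frac{p(\sigma)^2+c(\theta)}{p(\sigma)}=1+\frac{c(\theta)}v.\tag{5}$$
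Consequently every far pair has $\mathbf E[I(f,f')/R(f)]\le(1+2\varepsilon h)^s\le e^{2\varepsilon n}$.

For $P(f)>0$ we have $Q(\varphi(f))\le\max(P(f),R(f))\,U(f)$, where
$$U(f)=\sum_{f'\text{ near }f}\frac{P(f')}{P(f)}+\sum_{f'\text{ far from }f}\frac{P(f')I(f,f')}{R(f)} .$$
Also $\mathbf E\sum_fP(f)U(f)\le V+e^{2\varepsilon n}$. Jensen's inequality gives
$$\mathbf EH(Q)\ge\sum_fP(f)\,\mathbf E\min(i(f),J(f))-2\varepsilon n-\log2 .$$
Now $J(f)$ is a sum of $s=O(n)$ independent bounded terms, and its mean is at least $(1-2\varepsilon)sh$. So for large $n$
$$\mathbf EH(Q)\ge\sum_fP(f)\min(i(f),sh)-5\varepsilon n .$$
Insert this and (4) into $\mathrm{Red}+\mathrm{Eqv}=\sum_lH(Q_l)+H(P)-2H(Q)$. We obtain the assertion with $12\varepsilon$ in place of $\varepsilon$. ∎

**LEMMA 6.** *Let the law not be sensitive. There is $\varepsilon_0>0$ such that, for the source $P^0$, every fixed $L\ge1$, every $N\ge n$ and every $s$, we have $\mathbf E[\mathrm{Red}+\mathrm{Eqv}]\ge\varepsilon_0n$ for all large $n$.*

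*Proof.* If $\lambda=0$, all gates are constant and $\mathrm{Eqv}=m\log2$. Let $\lambda>0$, and use Lemma 2 with $u=n^{-1/4}$.

For independent samples $f,f'$ from $P^0$, the value $\theta(f,f')$ converges in probability to a number $\theta_1\in(0,1)$. The entropy $H(Q_l)$ is at least the probability that $x_l(f)\ne x_l(f')$. By convexity, $1-G_L(\theta_1)\ge(1-\theta_1)(1-G_L(0))$. So (1) and Lemma 1(iii) give $\mathbf EH(Q_l)\ge\kappa_1\lambda^L$ for large $n$, with $\kappa_1$ independent of $L$. If $s\lambda^L\ge2n/\kappa_1$, it follows that $\mathbf E\,\mathrm{Red}\ge n$.

Suppose that $s\lambda^L<2n/\kappa_1$. Let $f^j$ be $f$ with its $j$-th fair bit reversed. These two patterns differ at a fraction $2/n$ of the input points. By (2), each layer multiplies the mean fraction of disagreements by at most $\lambda+o(1)$, apart from an event of probability $O(e^{-2\sqrt n})$.

Let $\delta$ be the probability, given the hidden layers, that one output separates $f$ from $f^j$. Then $\mathbf E\delta\le3\lambda^L/n$ for large $n$, and Jensen's inequality gives
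$$\mathrm{Prob}(\varphi(f)=\varphi(f^j))=\mathbf E(1-\delta)^s\ge(1-3\lambda^L/n)^s\ge e^{-12/\kappa_1}.$$
By the chain rule, Eqv is at least the sum over $j$ of the entropy of the $j$-th bit given $\varphi(f)$ and the other bits. The $j$-th term equals $P^0\{\varphi(f)=\varphi(f^j)\}\log2$. Hence $\mathbf E\,\mathrm{Eqv}\ge e^{-12/\kappa_1}m\log2$. ∎

## 8. The net with AND-neurons and OR-neurons.

For the strong form we must control $c/v$ in (5), including its values on very small labels. For the AND/OR law we now show that $\mathbf E[c/v]$ has the same order as $\mathbf Ec$.

Here children with labels $p,q$ give the label $pq$ or $p+q-pq$, so all labels lie in $(0,1)$. Also $\mathbf Ev_{r+1}=\mathbf Ev_r-(\mathbf Ev_r)^2$, which is Horibe's recursion [11, (3)]. Hence $\mathbf Ev_r\le1/r$. For $j\ge2$ put
$$\psi_j(p)=(1-p)-(1-p)^j,\qquad a_j(r)=\mathbf E\psi_j(p_r).$$
The functions $\psi_j$ increase with $j$. We have $\psi_2=v$ and $\psi_j(p)\le(1-p)\min(1,jp)$.

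**LEMMA 7.** *For the AND/OR law, $\ell_j=\liminf_r\, r\,a_j(r)$ tends to infinity with $j$.*

*Proof.* Fix $j$. We find $j'\ge2j$ with $\ell_{j'}\ge\ell_j+1/20$.

Let $S,S'$ be independent random subsets of $\{1,\dots,j'\}$ which contain each element independently with probabilities $p$ and $q$. Let $\Delta(p,q)$ be the probability that they are non-empty and disjoint. Inclusion and exclusion give
$$\psi_{j'}(pq)+\psi_{j'}(p+q-pq)=\psi_{j'}(p)+\psi_{j'}(q)-\Delta(p,q).$$

On the event defining $\Delta$, the set $S'$ is non-empty and misses the least element of $S$. So $\Delta\le(1-(1-p)^{j'})\psi_{j'}(q)$. If $p\le1/(2j)$, then
$$1-(1-p)^{j'}\le4(1-p)^j\big(1-(1-p)^{j'-j}\big)=4(\psi_{j'}(p)-\psi_j(p)).$$
The same bound applies with $p$ and $q$ exchanged.

If both $p$ and $q$ exceed $1/(2j)$, we choose one element from each set and get
$$\Delta\le j'^2\,p(1-p)\,q(1-q)\,(1-pq)^{j'-2}\le\tfrac12\,p(1-p)\,q(1-q),$$
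provided $j'$ is large enough.

Write $a=a_j(r)$ and $a'=a_{j'}(r)$. Since $\mathbf Ev_r\le\min(a',1/r)$, these bounds yield
$$a_{j'}(r+1)\ge a'\Big(1-4(a'-a)-\frac1{4r}\Big).$$
Put $z_r=r\,a_{j'}(r)$. If $r$ is large and $z_r\le\ell_j+1/20$, then $r(a'-a)\le1/16$, and so $z_{r+1}\ge(1+1/(4r))z_r$. In all cases $z_{r+1}\ge(1-O(1/r))z_r$. Since $z_r>0$ and $\sum1/r$ diverges, $\liminf z_r\ge\ell_j+1/20$. ∎

**LEMMA 8.** *For the AND/OR law and $0\le\theta<1$, we have $\mathbf E[c_r(\theta)/v_r]\le C_\theta\,r^{-2}$.*

*Proof.* Put $\gamma=c/v\in[0,1]$, and let $\bar\gamma_r$ be its mean at depth $r$. Let the children have values $(p,c,\gamma)$ and $(q,c',\gamma')$. The covariance at an AND-neuron is $q^2c+p^2c'+cc'$, and the formula at an OR-neuron is the dual one.

So the two possible values $\gamma_\wedge,\gamma_\vee$ at the root are affine in each of $\gamma$ and $\gamma'$. Both equal $0$ at $(0,0)$ and $1$ at $(1,1)$. At $(1,0)$ they equal $q(1-p)/(1-pq)$ and $p(1-q)/(p+q-pq)$. Hence
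$$\gamma+\gamma'-\gamma_\wedge-\gamma_\vee=\Gamma(p,q)\,\gamma(1-\gamma')+\Gamma(q,p)\,\gamma'(1-\gamma),$$
where
$$\Gamma(p,q)=q(1-q)\Big(\frac p{1-pq}+\frac{1-p}{p+q-pq}\Big)\ge0 .$$
Taking expectations,
$$\bar\gamma_{r+1}=\bar\gamma_r-\mathbf E[\Gamma(p,q)\,\gamma(1-\gamma')].\tag{6}$$

If $p\le1/j$, then $\Gamma(p,q)\ge\frac14(1-q)\min(1,jq)\ge\frac14\psi_j(q)$. By Lemma 7, choose $j$ with $\ell_j>12$. Since $\mathbf Ec_r=O(r^{-2})$, for large $r$ we have
$$\mathbf E[\psi_j(q)(1-\gamma')]\ge a_j(r)-j\,\mathbf Ec_r\ge12/r .$$
Exchanging $0$ and $1$ preserves the AND/OR law, and $\Gamma(1-p,1-q)=\Gamma(p,q)$. So, after enlarging $j$, the same estimate applies when $p\ge1-1/j$.

For the remaining $p$ we have $\gamma\le2jc$. Thus (6) gives, for large $r$,
$$\bar\gamma_{r+1}\le\bar\gamma_r-\frac3r\,(\bar\gamma_r-2j\,\mathbf Ec_r)\le\Big(1-\frac3r\Big)\bar\gamma_r+\frac C{r^3}.$$
The assertion follows by induction, since $(1-2/r)r^{-2}\le(r+1)^{-2}$. ∎

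## 9. Independence and one-to-oneness.

In this section $n\to\infty$ through values for which $\rho n$ is an integer. Call the law *balanced* if $\rho=1/2$ and every gate is true on exactly half of its words. We consider three cases:

(I) $\lambda>1$, the law is not balanced, and $L=\lceil A\log n\rceil$;

(II) the law is sensitive, $\lambda=1$, and $L=n^7$;

(III) the law is the AND/OR law, $L/n\to\infty$, and $\log L=o(n)$.

In each case $N\ge(n+L)^B$. Here $A$ and $B$ are sufficiently large constants depending only on the law and $\rho$. On the source we impose a form of the condition which Horibe mentions at the end of [11]: for a fixed $\alpha>0$,
$$\sum_fP(f)^2\le e^{-\alpha n}.\tag{7}$$

Let $\Phi$ be the standard normal distribution function, and put
$$\Psi=\sum_fP(f)\,\Phi\Big(\frac{i(f)-sh_L}{\omega_L\sqrt s}\Big).\tag{8}$$

**LEMMA 9.** *In cases* (I)–(III), *under* (7), *and for arbitrary $s=s(n)\ge1$,*
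$$\mathrm{Dep}+\mathrm{Err}\to1\ \text{ in probability},\qquad \mathbf E\,\mathrm{Err}=\Psi+o(1).$$
*If $sh_L\le2n$, the measures $Q^\times$ belonging to any two sources satisfying* (7) *are at distance $o(1)$ in probability.*

*Proof.* We combine a collision estimate, as in [11, §8] and [12], with a division of the patterns by their information, as in [9] and [10]. Write $h=h_L$ and $\omega=\omega_L$.

*Step 1. The range of $s$.* We have $\mathbf Et^2+\mathbf Et^3\le C\,\mathbf E\sqrt v\le Ch$ by Lemma 4. If $\lambda=1$, then $\omega^2\ge\mathbf Ev-h^2\ge\kappa h$ for large $L$.

If $\lambda>1$, then $\omega^2$ converges to the corresponding variance for the martingale limit $p_\infty$. That variance vanishes only if $p_\infty\in\{0,1\}$ almost surely or $p_\infty=1/2$ almost surely. Lemma 1 excludes the first possibility. The second forces $p_1=\rho=1/2$, which is the balanced case. Thus $\omega^2\asymp h$ in all three cases.

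By (7) and $|F|\le2^n$, we have $\alpha n/2\le i(f)\le n$ outside a set of $P$-mass $o(1)$. So $\Psi\to1$ if $sh\le\alpha n/4$, and $\Psi\to0$ if $sh\ge2n$. Since Dep and Err are monotone in the set of outputs, it suffices to treat
$$\lfloor\alpha n/(4h)\rfloor\le s\le\lceil2n/h\rceil .$$
The last assertion also passes to smaller $s$ by deleting outputs. In this range $sh\asymp s\omega^2\asymp n$ and $\log s=o(n)$.

Put $\eta=n^{-5}$, and condition on regular hidden layers. For each fixed $\theta_0<1$,
$$s\,\mathbf E[H(p);v<2\eta]\to0,\qquad s\,\mathbf E[c(\theta_0)/v;\ v\ge\eta]\to0,\qquad sw/\eta^2\to0.\tag{9}$$
The first relation follows from (3). The second follows from Lemma 1 in cases (I) and (II), by bounding $c/v$ by $n^5c$, and from Lemma 8 in case (III). The third follows from Lemma 2 when $B$ is large.

*Step 2. Removal of the extreme labels.* Keep each output independently with probability $\min(1,(v/\eta-1)_+)$. Let $z\in\{0,1\}$ be nearest to its label. By (9), for every $f$ the expected number of discarded outputs with $x(f)\ne z$ is $o(1)$.

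Replacing the discarded outputs by the constants $z$ therefore changes $Q$, $Q^\times$ and Err by $o(1)$ in the mean. From now on $\varphi$, $Q$ and $Q^\times$ refer to the kept outputs. In formulas for a single output, we count a discarded one as having $p=0$ and $x\equiv0$.

By (1) and Lemmas 1 and 4, an ideal neuron separates a near pair $f\ne f'$ with probability at least $\kappa h$, where $\kappa$ does not depend on $\theta_0$. By (9), an actual output is kept and separates them with probability at least $\kappa h-o(1/s)$. Hence $\mathrm{Prob}(\varphi(f)=\varphi(f'))\le Ce^{-\kappa\alpha n/4}$. The near pairs have $P\otimes P$-mass at most $V\sum P(f)^2$. So we can fix $\theta_0$ close enough to $1$ that
$$\max_f\sum_{f'\ne f,\ \text{near}}\mathrm{Prob}(\varphi(f)=\varphi(f'))\to0,\qquad s\,(P\otimes P)(\text{near})\to0.\tag{10}$$

*Step 3. A comparison of convolutions.* Let $R$ be the product law under which each kept output is a bit with mean equal to its label. It does not depend on $P$. Put $J(y)=-\log R(y)$.

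Take a far pair $f,f'$, and write $x=x(f)$, $x'=x(f')$ for one output. Define positive measures on the line by
$$\begin{gathered}\Lambda_0(\chi)=\mathbf E\sum_\sigma p(\sigma)\chi(-\log p(\sigma)),\qquad \Lambda_1(\chi)=\mathbf E\chi(-\log p(x)),\\ \Lambda_2(\chi)=\mathbf E\Big[\frac{\mathbf 1\{x=x'\}}{p(x)}\,\chi(-\log p(x))\Big].\end{gathered}$$
Let $\Lambda_1'$ be $\Lambda_1$ with $x'$ in place of $x$. We allow all 2-Lipschitz functions $\chi$ with values in $[0,1]$.

After averaging over the decision to keep, these integrands are $O(\eta^{-2})$-Lipschitz functions of the triple. Passing to the ideal neuron therefore changes their means by $O(w/\eta^2)$. For the ideal neuron, $\Lambda_0=\Lambda_1=\Lambda_1'$. The calculation in (5) shows that $\Lambda_2(\chi)$ differs from their common value by at most $\mathbf E[c(\theta_0)/v;v\ge\eta]$. That common value differs from $\mathbf E\chi(t)$ by at most $2\mathbf E[H(p);v<2\eta]$.

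By (9), each of the four measures thus satisfies $\Lambda(\chi)=\mathbf E\chi(t)+o(1/s)$, and in particular has mass $1+o(1/s)$. Replacing the factors of the convolution one at a time gives
$$\Lambda^{*s}(\chi)=\mathbf E\chi(t_1+\dots+t_s)+o(1),\tag{11}$$
uniformly in $\chi$ and in the pair. Here the $t_l$ are independent copies of the ideal $t$. For $\Lambda_1$ this holds for every $f$.

The Berry–Esseen theorem applies to $t_1+\dots+t_s$ with error $O(n^{-1/2})$. Since $\Lambda_1^{*s}$ is the law of $J(\varphi(f))$, we get, uniformly in $f$ and $a$,
$$\mathrm{Prob}(J(\varphi(f))<a)=\Phi\Big(\frac{a-sh}{\omega\sqrt s}\Big)+o(1).\tag{12}$$

Put $b=n^{1/4}$. Call $f$ *light* if $i(f)\ge J(\varphi(f))+b+1$, and *heavy* if $i(f)\le J(\varphi(f))-b$. Let $\pi$ be the $P$-mass of the light patterns. By (12), $\mathbf E\pi=\Psi+o(1)$, and the heavy patterns have mass $1-\pi-o(1)$. Here and below, a random $o(1)$ tends to zero in mean absolute value.

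*Step 4. The error probability.* A light pattern has $P(f)\le e^{-b}R(\varphi(f))$, and each output word is decoded to only one pattern. The light patterns correctly decoded thus have mass at most $e^{-b}$. Hence $\mathrm{Err}\ge\pi-e^{-b}$.

The optimal decoder can miss $f$ only if some $f'\ne f$ has the same image and $P(f')\ge P(f)$. By (10), near $f'$ account for probability $o(1)$. The indicator that $f$ is heavy and has such a far competitor is at most
$$e^{-b}\sum_{f'\text{ far from }f}P(f')\,\frac{\mathbf 1\{\varphi(f')=\varphi(f)\}}{R(\varphi(f))}.$$
By (11) for $\Lambda_2$ and $\chi=1$, its mean is at most $e^{-b}(1+o(1))$. Therefore $\mathrm{Err}=\pi+o(1)$.

*Step 5. The distance from $R$.* The images of the heavy patterns have $R$-mass at most $e^{-b}$. Hence $\|Q-R\|\ge1-\pi-o(1)$.

For the reverse inequality put $\chi_f(a)=\min(1,(i(f)-b-a)_+)$, and define
$$Q_*(y)=\sum_fP(f)\chi_f(J(y))\,\mathbf 1\{\varphi(f)=y\},\qquad R_*(y)=R(y)\sum_fP(f)\chi_f(J(y)).$$
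Then $Q_*\le Q$ and $R_*\le R$, and $Q_*$ has mass at least $\pi$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_y|Q_*(y)-R_*(y)|\Big)^2\le\sum_y\frac{(Q_*(y)-R_*(y))^2}{R(y)}=\sum_{f,f'}P(f)P(f')X_{ff'},$$
where
$$X_{ff'}=\sum_y(\chi_f\chi_{f'})(J(y))\,\frac{\big(\mathbf 1\{\varphi(f)=y\}-R(y)\big)\big(\mathbf 1\{\varphi(f')=y\}-R(y)\big)}{R(y)} .$$

For a far pair, (11) gives
$$\mathbf EX_{ff'}=\big(\Lambda_2^{*s}-\Lambda_1^{*s}-(\Lambda_1')^{*s}+\Lambda_0^{*s}\big)(\chi_f\chi_{f'})=o(1).$$
For a near pair, we use that $\chi_{f'}(J(y))>0$ implies $1/R(y)\le e^{-b}/P(f')$. This gives
$$X_{ff'}\le1+e^{-b}\,\mathbf 1\{\varphi(f)=\varphi(f')\}/P(f').$$
By (10), the near pairs, including $f'=f$, contribute $o(1)$ in the mean.

Thus $\sum_y|Q_*(y)-R_*(y)|=o(1)$, and so $\sum_y\min(Q(y),R(y))\ge\pi-o(1)$. We conclude that $\|Q-R\|=1-\pi+o(1)$.

*Step 6. The marginals.* The divergence of $Q^\times$ from $R$ is at most the sum of $(Q_l(1)-p)^2/v$ over the kept outputs. Expanding each square over pairs $f,f'$ bounds the mean of this sum by
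$$s\Big(\mathbf E[c(\theta_0)/v;\ v\ge\eta]+(P\otimes P)(\text{near})+O(w/\eta^2)\Big)=o(1).$$
Pinsker's inequality gives $\|Q^\times-R\|=o(1)$. So $\mathrm{Dep}=1-\pi+o(1)$, which together with Step 4 proves the first two assertions. The last follows because neither $R$ nor the constants $z$ depend on the source. ∎

It remains to show that the condition $L/n\to\infty$ in case (III) is needed.

**LEMMA 10.** *Take the AND/OR law, $1\le L=O(n)$, $N\ge(n+L)^B$ and $P=(P^0+P^1)/2$. If $sh_L\ge\delta n$ for a fixed $\delta>0$, then $\liminf\mathbf E\,\mathrm{Dep}>0$.*

*Proof.* Condition on regular hidden layers, so that $w=o(L^{-2})$. Fix $f$ in the support of $P^\zeta$, where $\zeta\in\{0,1\}$. Let $Z$ be binomial with parameters $m$ and $1/2$. The distance $d$ from $f$ to a sample of $P^\zeta$ is distributed as $Z/n$. The distance to a sample of $P^{1-\zeta}$ is distributed as $(Z+m)/n$.

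Let $\Delta$ be the difference between the mean ideal values of $xx'$ in these two situations. It does not depend on $f$. Outside an event of exponentially small probability, the first distance lies in $[\beta/3,2\beta/3]$ and the second in $[5\beta/4,2\beta]$. Hence $\Delta\asymp L^{-2}$ by Lemma 1(ii).

Let $D_l$ be the firing probability of the $l$-th output under $P^1$ minus that under $P^0$. Averaging over pairs of patterns gives
$$\mathbf E\big[D_l\,(x_l(f)-Q_l(1))\big]=\pm\Delta+O(w),\qquad \mathbf ED_l^2=2\Delta+O(w),$$
where the sign is determined by $\zeta$.

Since $s\ge\kappa\delta nL$, there is a fixed $\varepsilon>0$ for which $T=\lceil\varepsilon L^2\rceil$ satisfies $2T\le s$. Note that $T\Delta\asymp1$. For an output word $y$ put
$$S=\Big(\sum_{l\le T}D_l\,(y_l-Q_l(1))\Big)\Big(\sum_{T<l\le2T}D_l\,(y_l-Q_l(1))\Big).$$

We compare two joint laws of the output neurons and $y$. Under the first, $y$ has law $Q$. Under the second, it has law $Q^\times$. Their total variation distance is $\mathbf E\,\mathrm{Dep}$.

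Under the first law, write $y=\varphi(f)$. Given $f$, the $2T$ summands are independent, so $S$ has mean $(1+o(1))(T\Delta)^2\ge\kappa$ and second moment at most $C$. Under the second law the summands are independent and centered, so $S$ has mean $0$ and second moment at most $C$. By the Cauchy–Schwarz inequality, the two means differ by at most $2\sqrt{C\,\mathbf E\,\mathrm{Dep}}$. ∎

## 10. Conclusion.

We collect the results for the net and the pattern space of Section 3. Recall that the neuron law preserves the area $\rho$, and that it is sensitive when $\lambda\ge1$ and some gate depends on at least two inputs. Lemmas 5 and 6 settle the weak form of the problem.

**THEOREM 1.** (i) *Let the neuron law be sensitive and let $\varepsilon>0$. For every sufficiently large fixed depth $L$ there is a constant $C_0$ with the following property. For every information stable sequence of sources on $F$, the net of width at least $C_0n$ with $s=\lceil H(P)/h_L\rceil$ outputs satisfies*
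$$\limsup_{n\to\infty}\ \frac1n\,\mathbf E[\mathrm{Red}+\mathrm{Eqv}]\le\varepsilon .$$

(ii) *Let the law not be sensitive. Then there are $\varepsilon_0>0$ and a sequence of uniform distributions on subsets of $F$ such that*
$$\liminf_{n\to\infty}\ \frac1n\,\mathbf E[\mathrm{Red}+\mathrm{Eqv}]\ge\varepsilon_0$$
*for every fixed depth, every width at least $n$, and every choice of the number of outputs.*

The net in (i) needs only $O(n)$ neurons. The only feature of the source used in building it is the number $H(P)$.

Lemmas 9 and 10 give the strong form.

**THEOREM 2.** *Let $n\to\infty$ with $\rho n$ an integer, and let the width be at least $(n+L)^B$.*

(i) *Suppose that the neuron law and the depth are as in one of the cases* (I)–(III) *of Section* 9, *and that $\sum P(f)^2\le e^{-\alpha n}$ for a fixed $\alpha>0$. Then for every choice of $s=s(n)\ge1$,*
$$\mathrm{Dep}+\mathrm{Err}\to1\quad\text{in probability},$$
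$$\mathbf E\,\mathrm{Err}=\sum_fP(f)\,\Phi\Big(\frac{-\log P(f)-sh_L}{\omega_L\sqrt s}\Big)+o(1).$$
*In particular, let the sources also be information stable, and fix $\varepsilon>0$. If $sh_L\le(1-\varepsilon)H(P)$, then $(\mathrm{Dep},\mathrm{Err})\to(0,1)$ in probability. If $sh_L\ge(1+\varepsilon)H(P)$, then $(\mathrm{Dep},\mathrm{Err})\to(1,0)$ in probability.*

(ii) *For the AND/OR law the condition $L/n\to\infty$ cannot be dropped. If $L=O(n)$, there is a sequence of uniform sources, with entropy of order $n$, such that $\liminf\mathbf E\,\mathrm{Dep}>0$ whenever $sh_L$ is at least a fixed positive fraction of the entropy.*

We return lastly to pattern recognition. Take the setting of Theorem 2(i), with a fixed number of categories whose distributions all satisfy (7). Suppose that requirement (a) holds in the strong form for every category, that is, $\mathrm{Dep}\to0$ in probability. Then $sh_L\le2n$ for large $n$, and Lemma 9 shows that the output laws of the categories are at distance $o(1)$ from one another. No decision based on the outputs can then do better, in the limit, than a guess from the prior probabilities.

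Thus Horibe's principle, that a random net removes dependence and keeps information, holds in the sense of entropy per input point exactly for the sensitive neuron laws. In the setting of Theorem 2(i), independence in total variation is also attainable, but only with outputs that no longer distinguish the categories.

We have not tried to optimize $B$ or the depth in case (II), and we make no claim about the cost of decoding. Theorem 2 does not cover the particular widths chosen in [11], where the first layer has only about $n\log n$ neurons.

## REFERENCES

[1] ABBE, E., Randomness and dependencies extraction via polarization, with applications to Slepian–Wolf coding and secrecy. arXiv:1102.1247 (2011).

[2] ALDOUS, D. J., AND A. BANDYOPADHYAY, A survey of max-type recursive distributional equations. Ann. Appl. Probab. **15** (2005), 1047–1110.

[3] ATHREYA, K. B., AND P. E. NEY, Branching processes. Springer (1972).

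[4] BARLOW, H. B., T. P. KAUSHAL, AND G. J. MITCHISON, Finding minimum entropy codes. Neural Computation **1** (1989), 412–423.

[5] BOGDANOV, A., AND S. GUO, Sparse extractor families for all the entropy. arXiv:1207.6260 (2012).

[6] BRODSKY, A., AND N. PIPPENGER, The Boolean functions computed by random Boolean formulas or how to grow the right function. Random Structures Algorithms **27** (2005), 490–519.

[7] DERRIDA, B., AND Y. POMEAU, Random networks of automata: a simple annealed approximation. Europhys. Lett. **1** (1986), 45–49.

[8] FOURNIER, H., D. GARDY, AND A. GENITRINI, Balanced And/Or trees and linear threshold functions. Proc. ANALCO (2009).

[9] HAN, T. S., Folklore in source coding: information-spectrum approach. IEEE Trans. Inform. Theory **51** (2005), 747–753.

[10] HAYASHI, M., Second-order asymptotics in fixed-length source coding and intrinsic randomness. IEEE Trans. Inform. Theory **54** (2008), 4619–4637.

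[11] HORIBE, Y., Pattern recognition by random net. Kōdai Math. Sem. Rep. **20** (1968), 355–373.

[12] IMPAGLIAZZO, R., L. A. LEVIN, AND M. LUBY, Pseudo-random generation from one-way functions. Proc. 21st ACM Symp. Theory of Computing (1989), 12–24.

[13] MACH, T., A. STURM, AND J. M. SWART, Recursive tree processes and the mean-field limit of stochastic flows. arXiv:1812.10787 (2018).

[14] MASSART, P., The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18** (1990), 1269–1283.

[15] MOZEIKA, A., B. LI, AND D. SAAD, Space of functions computed by deep-layered machines. Phys. Rev. Lett. **125** (2020), 168301.

[16] NILES-WEED, J., AND I. ZADIK, It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. arXiv:2102.12422 (2021).

[17] O'DONNELL, R., Analysis of Boolean functions. Cambridge University Press (2014).

[18] PEMANTLE, R., AND M. D. WARD, Exploring the average values of Boolean functions via asymptotics and experimentation. Proc. ANALCO (2006).

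[19] SAVICKÝ, P., Random Boolean formulas representing any Boolean function with asymptotically equal probability. Discrete Math. **83** (1990), 95–103.
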